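# Limits of Test Error Estimation after Model Selection Using Cross-Validation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When one of $m$ learning algorithms is chosen by minimizing the $K$-fold cross-validation error on $n$ observations, the minimum is a biased estimate of the test error. Several corrections have been proposed that avoid refitting. We determine how much they can achieve when the algorithms are black boxes.

For the 0–1 loss, fixed $K\ge3$ and $1\ll\log m\ll n$, no estimate computed from the data and the $Km$ fitted classifiers improves, to first order, on the worst-case mean absolute error of the uncorrected minimum. The minimax value is $(1+o(1))\sqrt{K\log m/(2n)}$. The same holds for the bias of $[0,1]$-valued estimates when $m$ grows faster than every power of $n$. This worst case uses algorithms that depend on the order of their training data. For order-invariant algorithms and estimates based on the recorded losses, the minimax bias has the same order, capped at one, for all $n$, $K$ and $m$.

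For fixed $K$ and $m$, out-of-fold errors alone leave a bias of order $1/\sqrt n$ even when only an intercept is fitted. For asymptotically linear algorithms satisfying a nondegeneracy condition, also using the training errors gives bias $o(1/\sqrt n)$ without refitting.

## 1 Introduction

Cross-validation (CV) is commonly asked to do two jobs: choose among learning algorithms, and report how well the chosen one predicts. The first job spoils the second, because the winner owes part of its low error to chance. For example, suppose that a heavily tuned method beats a simple one by two percentage points. Can we tell, from the computations already done, how much of the difference is real?

Nested CV (Varma and Simon, 2006) answers this by refitting every candidate many more times. To avoid that cost, Tibshirani and Tibshirani (2009), Tsamardinos et al. (2018) and Guan (2018) correct the minimum using only the matrix of out-of-fold errors. Guan proves, under suitable assumptions, that two such corrections have bias $o(1/\sqrt n)$ for sample splitting, where the rows of the matrix are independent given the training set. The same paper applies them to CV, with support from simulations.

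The rows of a CV matrix are dependent. Bengio and Grandvalet (2004) used the structure of this dependence to rule out universally unbiased estimation of the variance of the CV error. Theirs is the closest earlier result, and the covariance matching in Theorems 3.2 and 3.4 builds on their idea. Bayle et al. (2020) and Austern and Zhou (2020) give limit theorems under stability, and the term $\psi_j$ in Section 3.2 is familiar from the latter. Recent work bounds the mean squared error of CV (Nachum et al., 2026), the inaccuracy of its standard error (arXiv:2612.42377), and the size of the winner's bias (Viakhirev et al., 2026). Our question is what remains after the best possible correction. Like Luo and Barber (2024), we treat learning algorithms as black boxes.

Our main result is that, in the worst case, everything remains. With many candidates and $K\ge3$, **the uncorrected minimum is asymptotically minimax, including the constant, among all estimates that do not refit.** We also show that the error matrix is insufficient for very simple learners, and we give a repair for regular learners.

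Section 2 describes the setting and the repaired procedure. Section 3 analyzes the biases, and Section 4 treats confidence intervals. Proofs are in the Appendix.

## 2 Test error estimation with cross-validation

Let $z_1,\dots,z_n$ be i.i.d. from $P$. The folds $S_1,\dots,S_K$ are consecutive blocks of size $b=n/K$, and $T_k$ is the list of observations outside $S_k$. There are $m\ge2$ learners. Trained on a list $T$, learner $j$ returns a model with loss $L_j(z;T)$ at the point $z$ and risk $R_j(T)=\int L_j(z;T)\,dP(z)$. Put

$$
Q_j^k=\frac1b\sum_{i\in S_k}L_j(z_i;T_k),\qquad Q_j=\frac1K\sum_{k}Q_j^k,\qquad \mathrm{Err}_j=\frac1K\sum_{k}R_j(T_k).
$$

Thus $\mathrm{Err}_j$ is the test error of the models actually fitted. The criterion $\mathcal R$ picks the smallest index $j^*$ minimizing $Q_j$, and $\mathrm{Err}(\mathcal R)=E[\mathrm{Err}_{j^*}]$.

A *problem* consists of a sample space, a distribution $P$ and $m$ learners. A learner is *symmetric* if it ignores the order of $T$.

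### 2.1 Test error estimation with $\mathcal R$

We distinguish three levels of information.

1. The *error matrix* consists of the $n\times m$ losses $L_j(z_i;T_k)$ with $i\in S_k$.
2. The *loss array* consists of $L_j(z_i;T_k)$ for all $i,j,k$. It includes the training errors.
3. A *refit-free* estimate may use the data and the $Km$ fitted prediction functions in any way. It has no other access to the learners.

Estimates may be randomized. The three corrections cited in the Introduction use the first level.

### 2.2 Test error estimation with $\widetilde{\mathcal R}$

The following procedure uses the second level. It adds and subtracts noise as in Tian (2020) and Guan (2018); see also Markovic et al. (2017). Unlike Guan's procedure, it uses different noise for selection and for evaluation. The averages $A_j^k$ also appear in the corrected CV of Burman (1989).

---

**Test error estimation with $\widetilde{\mathcal R}$**

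1. Input the loss array, a number $\alpha\in(0,1/2]$, and fixed weights with $\sum_kc_k=0$ and $\sum_kc_k^2=1$.
2. Let $A_j^k=n^{-1}\sum_{i=1}^nL_j(z_i;T_k)$, and set
$$
U_j=\frac1{\sqrt K}\sum_kc_k(Q_j^k-A_j^k),\qquad V_j=-\frac{K-1}{\sqrt K}\sum_kc_kA_j^k .
$$
3. The criterion $\widetilde{\mathcal R}$ picks $\tilde\jmath$ minimizing $Q_j+\sqrt\alpha\,(U_j+V_j)$. Estimate $\mathrm{Err}(\widetilde{\mathcal R})=E[\mathrm{Err}_{\tilde\jmath}]$ by
$$
\widehat Q_\alpha=Q_{\tilde\jmath}-U_{\tilde\jmath}/\sqrt\alpha .
$$

---

## 3 Bias analysis for cross-validation

### 3.1 Selection among arbitrary learners

In this subsection the problems are binary classification problems with the 0–1 loss. Write

$$
W=\sqrt{\frac{K\log m}{2n}} .
$$

**Theorem 3.1.** *Fix $K\ge3$, and let $n,m\to\infty$ with $\log m/n\to0$. The infima below are over refit-free estimates. The suprema are over all problems, including those with non-symmetric learners.*

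*(a) We have*
$$
\inf_{\widehat Q}\ \sup\ E|\widehat Q-\mathrm{Err}_{j^*}|=(1+o(1))\,W .
$$

*(b) If also $\log m/\log n\to\infty$ and the estimates take values in $[0,1]$, then*
$$
\inf_{\widehat Q}\ \sup\ |E[\widehat Q]-\mathrm{Err}(\mathcal R)|=(1+o(1))\,W .
$$

*In both cases the uncorrected minimum $Q_{j^*}$ attains the bound.*

The quantity $W$ is the largest selection bias for a single validation set of size $n/K$. To reach it with CV, the winner must be as lucky as possible in every fold at once. Yet each fitted model is independent of the fold on which it is scored.

We use a geometric device from multiparty communication to let the $K$ fits jointly single out such a candidate. We then build two nearly indistinguishable problems. The winner is lucky in one and equally unlucky in the other.

If we give up the constant, we need neither asymptotics nor order dependence.

**Theorem 3.2.** *There is a universal $c>0$ with the following properties.*

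*(a) Let $K\ge2$, $b\ge1$ and $m\ge2$. For every estimate based on the loss array,*
$$
\sup\,|E[\widehat Q]-\mathrm{Err}(\mathcal R)|\ge c\min(1,W),
$$
*where the supremum is over problems with symmetric learners. The absolute bias of $Q_{j^*}$ is at most $\min(1,W)$.*

*(b) Let $K=n$ and $\log m\le cn$. Every estimate based on the error matrix has worst-case absolute bias at least $c\sqrt{\log m/n}$ over the following two kinds of problems:*

- *The candidates are fixed classifiers with independent errors.*
- *The features are i.i.d. standard normal, and the labels are independent fair signs. Candidate $j$ is the centroid rule $\operatorname{sign}\langle x^{(j)},\sum_{i\in T}y_ix_i^{(j)}\rangle$ on its own block $x^{(j)}$ of features, of arbitrary dimension.*

In (b) the two kinds of problems can give error matrices with the same limiting law. The winner is better than chance in the first and is pure noise in the second.

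### 3.2 Selection among regular learners

Now fix $K\ge2$ and $m$, and allow real-valued losses. The problem may change with $n$.

**Assumption 3.3.** *There are numbers $r_j$, and centered functions $\xi_j,\psi_j$ with fourth moments bounded in $n$, such that for all $j,k,l$,*

$$
R_j(T_k)=r_j+\frac1{n-b}\sum_{i\notin S_k}\psi_j(z_i)+o(n^{-1/2}),
$$

$$
\frac1b\sum_{i\in S_l}L_j(z_i;T_k)=R_j(T_k)+\frac1b\sum_{i\in S_l}\xi_j(z_i)+o(n^{-1/2}),
$$

*with remainders measured in $L^2$. For $j\ne j'$, the variance of $\xi_j+\psi_j-\xi_{j'}-\psi_{j'}$ is bounded away from zero.*

These are the usual expansions for a smooth parametric fit. The function $\psi_j$ is the influence of a training point on the risk. It is typically nonzero under a fixed penalty, because the fit does not converge to a minimizer of the risk. The error matrix does not reveal it.

To see this, use squared error loss, and let candidate $j$ predict $y$ by a covariate $u_j$ plus a fitted intercept $\hat\theta_j$. Let the variables $e_j=y-u_j$ be independent. Consider the following problems.

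- **(I)** $e_j\sim N(2\delta_j,1)$, and $\hat\theta_j$ is half the training mean of $e_j$. This is least squares with ridge penalty $\theta^2$.
- **(II)** $e_j\sim N(1,1)$, and $\hat\theta_j$ is the training mean of an independent $N(0,K-3/4)$ covariate $w_j$.

For bounded $\delta$, direct expansion shows that both satisfy Assumption 3.3.

**Theorem 3.4.** *Let $a_m$ be the expected maximum of $m$ independent standard normals. Every sequence of integrable estimates based on the error matrix satisfies*

$$
\liminf_{n\to\infty}\ \sqrt n\,\sup|E[\widehat Q]-\mathrm{Err}(\mathcal R)|\ge\frac{a_m}{\sqrt{4K+3}},
$$

*where the supremum is over (II) and over (I) with $\delta\in\mathbb R^m$. If the estimates are bounded by a power of $n$, then $\delta\in[0,2]^m$ suffices.*

So Guan's $o(1/\sqrt n)$ rate does not carry over to CV for any method that sees only the error matrix. The training errors supply what is missing.

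**Theorem 3.5.** *Under Assumption 3.3, for each fixed $\alpha\in(0,1/2]$,*

$$
\sqrt n\,\big(E[\widehat Q_\alpha]-\mathrm{Err}(\widetilde{\mathcal R})\big)\to0,\qquad
\limsup_n\ n\,E(\widehat Q_\alpha-\mathrm{Err}_{\tilde\jmath})^2\le C/\alpha,
$$

$$
\limsup_n\ \sqrt n\,|\mathrm{Err}(\widetilde{\mathcal R})-\mathrm{Err}(\mathcal R)|\le C\alpha .
$$

*Here $C$ depends only on $m$ and the moment bound. As a result, $\sqrt n\,(E[\widehat Q_{\alpha_n}]-\mathrm{Err}(\mathcal R))\to0$ if $\alpha_n\to0$ slowly enough.*

No separation between good and bad models is required.

## 4 Confidence interval construction

For regular learners we use

$$
\widehat Q_\alpha\pm\Phi^{-1}(1-\gamma/2)\,\hat\sigma_{\tilde\jmath}\sqrt{\frac{1+1/\alpha}{n}},
$$

where $\Phi$ is the standard normal distribution function and $\hat\sigma_j^2$ is a consistent estimate of $\operatorname{Var}\xi_j$. Suppose that Assumption 3.3 holds, that $\alpha$ is fixed, and that these variances are bounded away from zero. Then the interval covers $\mathrm{Err}_{\tilde\jmath}$ with probability tending to $1-\gamma$. This follows from the limit law in the proof of Theorem 3.5.

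For arbitrary learners and the 0–1 loss, Hoeffding's inequality and a union bound show that

$$
Q_{j^*}\pm\sqrt{K\log(2Km/\gamma)/(2n)}
$$

covers $\mathrm{Err}_{j^*}$ with probability at least $1-\gamma$. Under the conditions of Theorem 3.1(a), and for fixed $\gamma<1/2$, its length $(2+o(1))W$ cannot be improved to first order without refitting. Indeed, the proof gives two asymptotically indistinguishable mixtures of problems whose test errors are $(2-o(1))W$ apart. A valid interval must span this distance with probability at least $1-2\gamma-o(1)$.

## 5 Discussion

A correction that uses only out-of-fold errors can retain a bias of the order it was meant to remove, even for a penalized intercept. For regular learners it is enough to evaluate each fitted model on its own training data as well. For unrestricted learners, in the regime of Theorem 3.1, no use of the fitted models improves the worst case. A better guarantee needs either more fits or knowledge of the learners.

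The learners in Theorem 3.1 are artificial, and our results do not say that the existing corrections fail in a typical application. We have not determined the sharp constant for $K=2$ or for symmetric learners.

## Appendix: Proofs

### Proof of Theorem 3.1

Given $T_k$, the variable $Q_j^k-R_j(T_k)$ is an average of $b$ independent centered variables with range one. Hoeffding's lemma gives

$$
E\max_j\pm\{Q_j^k-R_j(T_k)\}\le W,\qquad E\max_j|Q_j^k-R_j(T_k)|\le\sqrt{\log(2m)/(2b)}.
$$

Averaging over $k$ proves the upper bounds here and in Theorem 3.2(a).

For the lower bounds, fix $\varepsilon\in(0,1/3)$. Let $q=\lceil\log m\rceil$ in (a), and $q=n$ in (b). Let $r$ be the largest integer with

$$
2\,(Kq)^r\cdot q^K\cdot rK^2q^4\le m. \tag{1}
$$

Put $G=\{0,\dots,q-1\}^r$ and $M=q^r$. Since $q\to\infty$ and $\log q=o(\log m)$, we have $\log M=(1-o(1))\log m$. Define $\eta$ and $\kappa$ by

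$$
2b\eta^2=(1-3\varepsilon)\log M,\qquad \kappa=\eta/(\log m)^{1/4}.
$$

Then $\eta\to0$, $\eta/W\to\sqrt{1-3\varepsilon}$, $\kappa=o(\eta)$ and $\kappa\sqrt n\to\infty$. Call a probability *negligible* if it is $o(1)$ in case (a), or $O(1/n)=o(\eta)$ in case (b).

We construct two problems, one with $p'=1/2-\kappa$ and one with $p'=1/2+\kappa$.

**Step 1: Data and keys.** An observation consists of independent Bernoulli bits $(e_g)_{g\in G}$ with mean $p=1/2+\eta$, together with a uniform seed from a large finite set.

For a block of $b$ observations, let $\Lambda_g$ be the likelihood ratio of Bernoulli$(p')$ to Bernoulli$(p)$, evaluated on its $b$ bits with index $g$. Use the first seed of the block to draw a *key* $s\in G$ with probability proportional to $\Lambda_s$. Take the seed set so large that rounding these probabilities has negligible effect, and that repeated observations have negligible probability.

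Compare the joint law of the bits and the key with the following *planted law*. The key $s$ is uniform. Given $s$, the bits are independent, with mean $p'$ at index $s$ and mean $p$ elsewhere. Before rounding, the total variation distance between the two laws is $\frac12E|M^{-1}\sum_g\Lambda_g-1|$.

We bound this by the usual soft covering argument (see Cuff, 2013). Truncating $\Lambda_g$ at $M^{1-\varepsilon}$ and bounding the variance of the truncated part gives

$$
E\Big|M^{-1}\sum_g\Lambda_g-1\Big|\le M^{-\varepsilon/2}+2P_{p'}(\Lambda>M^{1-\varepsilon}).
$$

Under $p'$, the variable $\log\Lambda$ is a sum of $b$ independent terms, each with range at most $5\eta$ for large $n$. Its mean is

$$
(2+o(1))b\eta^2=(1-3\varepsilon+o(1))\log M.
$$

By Hoeffding's inequality, the last probability is at most $M^{-4\varepsilon^2/25}$. The distance is therefore negligible.

We may thus generate the $K$ folds and their keys $s_1,\dots,s_K$ from the planted law. Risks are still computed under the true distribution.

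**Step 2: Learners.** The *tag* $\tau(s)$ of a key is its first coordinate. An *index* is a triple $(N,\mathcal T,a)$, where

- $N\in\{0,\dots,Kq-1\}^r$,
- $\mathcal T$ is a $K$-element subset of $\{0,\dots,q-1\}$, and
- $a$ is an integer with $0\le a<rK^2q^4$.

Each index has two learners, labeled by $\sigma\in\{0,1\}$. By (1) there are at most $m$ of them. Complete the list with learners that are always wrong. Also fix a function $\omega:G\to\{0,1\}$.

A learner splits its training list into $K-1$ blocks and computes their keys. With sums taken over these keys in $\mathbb Z^r$, it sets $u=N-\sum s_l$. It *passes* if the $K-1$ tags are distinct members of $\mathcal T$ and

$$
\Big\|\sum\tau(s_l)s_l+\tau^*u\Big\|^2=a,
$$

where $\tau^*$ is the remaining member of $\mathcal T$. If it passes, it returns a model with loss

$$
e_{u\bmod q}(z)\oplus\sigma\oplus\omega(N\bmod q),
$$

where $\oplus$ is addition modulo 2. Otherwise it returns a model with loss 1.

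Finally, every model is changed to have loss 0 at its own training points. With enough seeds, this changes its risk by at most $1/n$. When the observations are distinct, the loss array is then determined by the error matrix.

**Step 3: One index passes in every fold.** The test above adapts the "exactly $N$" protocol of Chandra, Furst and Lipton (1983), which rests on the spheres of Behrend (1946).

The $K$ tags are distinct except with probability at most $K^2/q$, which is negligible. Assume that they are, and put $v=\sum_k\tau(s_k)s_k$.

Suppose that $(N,\mathcal T,a)$ passes on every $T_k$. Then $\mathcal T$ is the set of all $K$ tags. Writing $\Delta=N-\sum_ks_k$, we have $u=s_k+\Delta$ on $T_k$. Hence

$$
\|v+\tau(s_k)\Delta\|^2=a,\qquad k=1,\dots,K.
$$

A line meets a sphere in at most two points. Since $K\ge3$, this forces $\Delta=0$ and $a=\|v\|^2$. Conversely, these values define an index that passes on every $T_k$. Call it the *special* index.

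**Step 4: The error matrices have the same law.** Choose $\omega$ uniformly at random. A lower bound on average over $\omega$ is also a lower bound for the supremum.

For $g\in G$, define $B_g\in\{0,1\}^n$ by

$$
B_{g,i}=e_{(g-\sum_{l\ne k}s_l)\bmod q}(z_i)\oplus\omega(g),\qquad i\in S_k .
$$

The error matrix is a function of the keys and the vectors $B_g$. This function is the same in both problems.

Given the keys, the $B_g$ use disjoint sets of bits, so they are independent. If $g\ne\sum_ks_k\bmod q$, then $B_g$ is an i.i.d. Bernoulli$(p)$ vector, complemented with probability $1/2$. For the remaining $g$, the same description holds with $p'$ in place of $p$. That law is unchanged when $p'$ is replaced by $1-p'$.

Under the planted laws, the two error matrices therefore have exactly the same distribution.

**Step 5: The test errors differ.** Since $\log M=o(b)$, all $KM$ fold means of the bits lie within $1/(8K)$ of $1/2$, except with negligible probability. On this event, a learner that fails in some fold has $Q_j>1/2$.

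The two special learners have CV errors summing to 1, so one of them wins. Apart from training points, one has loss $e_{s_k}$ in every fold $k$, and the other has loss $1-e_{s_k}$. Their test errors are $1/2+\eta$ and $1/2-\eta$, up to $1/n$.

The CV error of the first is an average of $n$ independent Bernoulli$(p')$ variables. Since $\kappa\sqrt n\to\infty$, the first wins with probability tending to 1 if $p'=1/2-\kappa$. The second does so if $p'=1/2+\kappa$.

Thus $\mathrm{Err}_{j^*}=1/2\pm\eta+o_P(\eta)$ in the two problems. In case (b), we also have $\mathrm{Err}(\mathcal R)=1/2\pm\eta+o(\eta)$.

**Step 6: The data and classifiers add no information.** The sample space above is finite. We represent it by feature vectors $x\in\{0,1\}^D$ with label 0.

Reserve enough coordinates to encode $z$. Reserve one more for every pair consisting of a learner $j$ and a possible training list $T$ of length $n-b$, and let it contain $L_j(z;T)$. Place the reserved coordinates by a uniformly random injection, which we treat like $\omega$. Fill all other coordinates with independent fair bits.

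Learner $j$ decodes its training list $T$ and returns the classifier that reads coordinate $(j,T)$. All losses and risks are unchanged.

Condition on $\omega$ and on distinct $z_1,\dots,z_n$. The fitted classifiers point to $Km$ uniformly placed columns of the $n\times D$ data table, and these columns contain the loss array. Among the other columns, a number not depending on $D$ have prescribed contents and uniformly random positions.

Inserting one prescribed column at a uniform position in a table of $D'$ fair columns changes its law by at most $\sqrt{2^n/D'}$ in total variation. This holds because the likelihood ratio has variance at most $2^n/D'$. Apply this to each prescribed column in turn, and take $D$ large. Up to negligible error, the data and classifiers can then be simulated from the loss array, by the same rule in both problems.

It follows that a refit-free estimate has laws at negligible total variation distance in the two problems. In case (b), its expectations differ by $o(\eta)$, while the targets differ by $(2+o(1))\eta$. One absolute bias is therefore at least $(1-o(1))\eta$.

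In case (a), the same bound for the mean absolute error follows by taking expectations in

$$
\min\{|\widehat Q-\tfrac12-\eta|,2\eta\}+\min\{|\widehat Q-\tfrac12+\eta|,2\eta\}\ge2\eta .
$$

Letting $\varepsilon\downarrow0$ completes the proof. ∎

### Proof of Theorem 3.2

Write $\ell=\log m$ and $\phi=\Phi'$. The constants $c,C$ are universal and may change from line to line.

Let $F_\rho$ be the following mixture of problems. Draw $\nu_1,\dots,\nu_m$ independently from $N(0,\rho)$. The candidates are fixed classifiers with independent errors, of probabilities $\Phi(\nu_j)$. The error matrix can be written as $\mathbf 1\{Y_{ij}>0\}$, with independent columns

$$
Y_{\cdot j}\sim N(0,I+\rho\mathbf 1\mathbf 1^\top). \tag{2}
$$

**Lemma A.1.** *If $(\rho+1/n)\ell\le1$, then under $F_\rho$,*

$$
x:=-E[\nu_{j^*}]\ge c\rho\sqrt{\ell/(\rho+1/n)} .
$$

*Proof.* Given $\nu$, let $d_j\ge0$ be the decrease in $P(j^*=j)$ when the first entry of column $j$ is set to 1 instead of 0. Then $\partial_{\nu_j}P(j^*=j\mid\nu)=-n\phi(\nu_j)d_j$. Gaussian integration by parts and the symmetry of the rows give

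$$
x=n\rho\sum_jE[\phi(\nu_j)d_j],\qquad
E[\Phi(\nu_{j^*})-Q_{j^*}]=\sum_jE[\Phi(\nu_j)\Phi(-\nu_j)d_j].
$$

Since $\Phi(t)\Phi(-t)\le2\phi(t)$, the second quantity is at most $2x/(n\rho)$.

The function $t-\Phi(t)+1/2$ is odd and increasing, while $P(j^*=j\mid\nu_j)$ is nonincreasing. Their covariance at $\nu_j$ is nonpositive. Summing over $j$ gives $1/2-E\Phi(\nu_{j^*})\le x$. Hence

$$
\tfrac12-EQ_{j^*}\le2x(\rho+1/n)/\rho. \tag{3}
$$

Now let $j'$ minimize the column mean $\bar Y_j$. Given these means, $Y_{ij}\sim N(\bar Y_j,1-1/n)$. With $s^2=(\rho+1/n)/(1-1/n)$, we obtain

$$
\tfrac12-EQ_{j^*}\ge\tfrac12-EQ_{j'}=\int_0^\infty s\phi(st)\{1-\Phi(t)^m-\Phi(-t)^m\}\,dt\ge cs\sqrt\ell .
$$

The last step restricts the integral to $t\le\sqrt\ell$. There $st\le\sqrt2$, and the term in braces is bounded below uniformly in $m\ge2$. Combining this with (3) proves the lemma. ∎

We have $|\Phi(t)-1/2-\phi(0)t|\le|t|^3$ and $E\max_j|\nu_j|^3\le C(\rho\ell)^{3/2}$. So the average test error under $F_\rho$ is

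$$
\tfrac12-\phi(0)x+O((\rho\ell)^{3/2}). \tag{4}
$$

Error matrices take finitely many values. If their laws converge to the law under $F_\rho$, the expectations of any estimate converge as well. Its worst-case absolute bias is then at least half the gap between the limiting test error and (4). We construct such a sequence for each part.

**Part (b).** Let each block have $D$ features, and put $g_i=y_ix_i^{(j)}$. The centroid rule errs at observation $i$ when

$$
Y_{ij}=-\Big\langle g_i,\sum_{l\ne i}g_l\Big\rangle\Big/\sqrt{D(n-2)}
$$

is positive. These variables have variance $1+\rho$ and covariance $\rho$, where $\rho=1/(n-2)$. As $D\to\infty$, the central limit theorem gives (2).

The test error is exactly $1/2$. By Lemma A.1 and (4), the gap is at least $c\sqrt{\ell/n}-C(\ell/n)^{3/2}$. This proves (b).

**Part (a).** We may assume $\ell\le b$. Otherwise use $\lfloor e^b\rfloor$ candidates, followed by candidates that are always wrong.

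Put $\rho=\varepsilon/b$ with $\varepsilon\le1/6$. Each candidate has its own independent variables: standard normals $g_0,\dots,g_D$ and a uniform $u\in[0,1)$. From $T$ it computes

$$
f_d(T)=\sin\Big(b^{-1/2}\sum_{i\in T}g_{id}\Big),\qquad
t(T)=\sqrt\rho\,\Phi^{-1}\Big(\sum_{i\in T}u_i\bmod1\Big).
$$

Let $\lambda=\frac12(e^{-1}+e^{-(2K-3)})>1/6$ and $\beta^2=\varepsilon/\lambda$. The label is 0, and the fitted classifier predicts 1 when

$$
Y=t(T)+\frac\beta{\sqrt D}\sum_{d=1}^Df_d(T)g_d+\sqrt{1-\beta^2E f_1(T_1)^2}\;g_0
$$

is positive. These learners are symmetric.

The variables $t(T_k)$ are independent $N(0,\rho)$. This is because the nonsingular integer matrix $\mathbf 1\mathbf 1^\top-I$ preserves the uniform law on the $K$-dimensional torus.

At the held-out points, the remaining part of $Y$ has variance 1 and is uncorrelated within a fold. For $i\in S_k$ and $i'\in S_l$ with $k\ne l$, two Gaussian integrations by parts give

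$$
E[f_d(T_k)g_{id}\,f_d(T_l)g_{i'd}]=b^{-1}E[\cos X\cos X']=\lambda/b .
$$

Here $X,X'$ are the arguments of the two sines. Their difference has variance 2, and their sum has variance $4K-6$.

Thus $Y$ has variance $1+\rho$, and covariance $\rho$ both within and between folds. As $D\to\infty$, the central limit theorem again gives (2), jointly with the $t(T_k)$. The law of large numbers gives $R_j(T_k)-\Phi(t_j(T_k))\to0$ in probability.

In the Gaussian limit, $\bar t_j=K^{-1}\sum_kt_j(T_k)$ has covariance $\rho/K$ with each $Y_{ij}$. Under $F_\rho$, the corresponding covariance of $\nu_j$ is $\rho$. So $E[\bar t_j\mid Y]=E[\nu_j\mid Y]/K$, and $E[\bar t_{j^*}]=-x/K$.

The limiting test error is therefore (4) with $x/K$ in place of $x$. By Lemma A.1, the gap is at least

$$
\tfrac12\phi(0)x-C(\rho\ell)^{3/2}\ge(c\varepsilon-C\varepsilon^{3/2})\sqrt{\ell/b}.
$$

Choose a small universal $\varepsilon$.

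Finally, both families can be realized with atomless distributions. We may therefore give every model loss 0 on its training points without changing any risk. The learners remain symmetric, and the loss array carries no information beyond the error matrix. ∎

### Proof of Theorem 3.4

In (I), draw the $\delta_j$ independently from $N(1,K/n)$.

For each candidate, decompose the vector of out-of-fold residuals $e_{ij}-\hat\theta_j(T_k)$ into three independent Gaussian parts.

1. The deviations within folds have the same law in (I) and (II).
2. The deviations of the fold means from the overall mean have covariance proportional to that for i.i.d. standard normals. The factor is $(1+\frac1{2(K-1)})^2$ in (I), and $1+\frac{K-3/4}{(K-1)^2}$ in (II). These are equal.
3. The overall mean $\bar d_j$ has law $N(1,(K+1/4)/n)$ in both cases.

The error matrices therefore have the same law. In particular, $E[\widehat Q]$ and $E[Q_{j^*}]$ agree in the two cases.

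Let $\epsilon_{ij}$ be $e_{ij}$ minus its mean given $\delta$, and put $v_j=n^{-1}\sum_i(\epsilon_{ij}^2-1)$. Expanding the squares gives, with remainders in $L^2$,

$$
Q_j=2+2(\bar d_j-1)+v_j+O(1/n),\qquad Q_j-\mathrm{Err}_j=2\bar\epsilon_j+v_j+O(1/n).
$$

The pairs $\sqrt n\,(Q_j-2,\ Q_j-\mathrm{Err}_j)$ are i.i.d. over $j$, bounded in $L^2$, and asymptotically centered normal. The first coordinate has limiting variance $4K+3$. The limiting covariance is $4n\operatorname{Cov}(\bar d_j,\bar\epsilon_j)+2$, which is 4 in (I) and 6 in (II).

By Gaussian regression, $\sqrt n\,E[\mathrm{Err}_{j^*}-Q_{j^*}]$ tends to $4a_m/\sqrt{4K+3}$ in (I), and to $6a_m/\sqrt{4K+3}$ in (II). One absolute bias is at least half the difference.

The last assertion holds because the prior probability of $\delta\notin[0,2]^m$ is exponentially small. ∎

### Proof of Theorem 3.5

Let $\bar\xi^k,\bar\psi^k\in\mathbb R^m$ be the means over fold $k$, and let $\bar\xi,\bar\psi$ be the overall means. Assumption 3.3 gives the following, up to $o(n^{-1/2})$ in $L^2$:

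$$
Q=r+\bar\xi+\bar\psi,\qquad \mathrm{Err}=r+\bar\psi,\qquad
(U,V)=K^{-1/2}\sum_kc_k(\bar\xi^k,\bar\psi^k).
$$

It suffices to argue along subsequences on which the covariance of $(\xi,\psi)$ converges and

$$
h_{n,j}:=\sqrt n\,(r_j-\min_lr_l)\to h_j\in[0,\infty].
$$

By Lyapunov's theorem and the conditions on the weights,

$$
\sqrt n\,(\bar\xi,\bar\psi,U,V)\Rightarrow(\Xi,\Psi,\Xi',\Psi'),
$$

where $(\Xi',\Psi')$ is an independent copy of the Gaussian pair $(\Xi,\Psi)$. Put

$$
G_\alpha=\Xi+\Psi+\sqrt\alpha\,(\Xi'+\Psi'),\qquad N=\Xi-\Xi'/\sqrt\alpha .
$$

These vectors are uncorrelated and hence independent.

Let $J(g)$ minimize $h_j+g_j$. The variance condition rules out ties in the limit, so

$$
\big(\tilde\jmath,\ \sqrt n\,(\widehat Q_\alpha-\mathrm{Err}_{\tilde\jmath})\big)\Rightarrow\big(J(G_\alpha),\ N_{J(G_\alpha)}\big).
$$

Given $J(G_\alpha)=j$, the second coordinate is centered normal with variance $(1+1/\alpha)\operatorname{Var}\Xi_j$. Bounding the squared error at the selected index by the sum over all indexes proves the second-moment claim. That bound also gives uniform integrability, and so the first claim follows.

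Next, $h_{n,\tilde\jmath}$ is at most twice the largest absolute coordinate of $\sqrt n\{Q+\sqrt\alpha(U+V)-r\}$. It is therefore bounded in $L^2$.

Write $E[\Psi\mid G_0]=BG_0$, so that $E[\Psi\mid G_\alpha]=BG_\alpha/(1+\alpha)$. Then

$$
\sqrt n\,\big(\mathrm{Err}(\widetilde{\mathcal R})-\min_jr_j\big)\to
E\Big[h_{J(G_\alpha)}+\frac{(BG_\alpha)_{J(G_\alpha)}}{1+\alpha}\Big]. \tag{5}
$$

The same limit with $\alpha=0$ holds for $\mathcal R$.

Both $h_{J(G_0)}$ and $\|BG_0\|$ have second moments at most $C$. Also, $G_\alpha$ has the law of $\sqrt{1+\alpha}\,G_0$. The $\chi^2$ divergence of this law from that of $G_0$ is at most $(1-\alpha^2)^{-m/2}-1\le C\alpha^2$. By the Cauchy–Schwarz inequality, (5) differs from its value at $\alpha=0$ by at most $C\alpha$.

A diagonal argument gives the statement about $\alpha_n$. ∎
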